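\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{paradox}{Paradox}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\qb}{\bar q}
\newcommand{\wh}{\widehat}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{The Equilibrium Cost of Allowing Reneging\\ in an M/M/1 Feedback Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an observable M/M/1 queue in which each service attempt succeeds with probability $q\in(0,1)$ and an unsuccessful customer goes to the back of the line. Customers use a common threshold strategy. They discount their reward, pay a linear waiting cost, or both.

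Taylor and Wang (2025) showed by example that letting customers renege after a failed attempt can lower the stationary equilibrium payoff. They conjectured that it always does so when neither equilibrium threshold is an integer. We prove this conjecture in a stronger form. Suppose that the equilibrium thresholds are finite and the payoffs positive. If the threshold with reneging is an integer, the two equilibria coincide. Otherwise reneging makes the queue stochastically longer and strictly lowers the payoff at every position where customers join with certainty.

We also find the exact worst case of the relative loss for each $q$ and each ratio of discount rate to service rate. With linear waiting costs and no discounting, customers always keep more than a fraction $q$ of their stationary payoff, and this constant is best possible.
\end{abstract}

\section{Introduction}

In the observable queue of \citet{N69}, a customer's payoff is unaffected by those who arrive after her, and a customer who has joined never wants to leave. Both properties are lost when service may have to be repeated. A customer whose service fails goes behind the later arrivals, so her payoff depends on their decisions, and she may face a longer queue than the one she agreed to join.

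For processor sharing, where later arrivals also matter, \citet{AS98} established a unique symmetric threshold equilibrium. \citet{CB05} used coupling to study equilibrium joining rules in the Bernoulli feedback queue without reneging. \citet{FTW21} compared two versions of the M/M/1 feedback queue with linear waiting costs. In the $N$-case a customer stays until her service succeeds, and in the $R$-case she may leave after each failure. They found that the equilibrium threshold $\wh x_e$ of the $R$-case is at least the threshold $x_e$ of the $N$-case, and that for some parameter values the equilibrium payoff is lower. As in the paradox of \citet{B68}, an extra option harms those who receive it.

\citet{TW25} replaced the linear cost by a reward discounted at rate $\alpha$. Their Theorems 1 and 2 characterize $x_e$ and $\wh x_e$, and their Theorem 3 compares the stationary individual payoffs, which we denote by $V$ and $\wh V$. It states that $V=\wh V$ when the thresholds are the same integer, and it shows by numerical examples that $V>\wh V$ is possible. They conjectured that $V>\wh V$ whenever $m<x_e<\wh x_e<m+1$ for an integer $m$. The difficulty is that two effects compete. In the $R$-case more customers join behind a given customer, but some of those ahead of her give up instead of rejoining.

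In this paper, we settle the comparison for a class of payoffs that contains both the discounted and the linear one. We assume that $0<q<1$, and we exclude the degenerate situations in which joining is never profitable or always profitable. Theorem~\ref{thm:main} shows that $V>\wh V$ exactly when $\wh x_e$ is not an integer, which proves the conjecture. It also shows that the payoff then falls at each of the positions $1,\dots,\lfloor \wh x_e\rfloor$, and that each of these positions becomes less likely. Theorem~\ref{thm:threshold} sharpens the inequality $\wh x_e\ge x_e$ to explicit two-sided bounds. Theorem~\ref{thm:loss} shows that, with service rate $\mu$,
\begin{equation}\label{eq:Theta}
1\le \frac{V}{\wh V}<\Theta:=\frac{\mu+\alpha}{\mu q}\cdot\frac{\mu q(2-q)+\alpha(1-q)}{\mu q(2-q)+\alpha},
\end{equation}
and that $\Theta$ is the supremum of this ratio over the arrival rate and the reward. For $\alpha=0$ we have $\Theta=1/q$. This constant plays the role that $4/3$ plays for Braess's paradox in networks with affine delays \citep{RT02}. Like the comparisons in the two earlier papers, our results concern symmetric threshold equilibria. We make no claim about other payoffs, such as deadlines, under which the decision to renege would depend on the time already spent.

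The proofs use two standard techniques: propagating inequalities through value iteration \citep[see][]{K07}, and the kernel method for generating functions \citep[see][]{BP00}. The main observation is that in the $R$-case the expected cost is concave in the joining position, although this can fail in the $N$-case. Concavity makes the coefficients of a certain power series positive, and this decides between the two competing effects.

Section~\ref{sec:prelim} sets up the model and the recursions common to both cases. Sections~\ref{sec:N} and~\ref{sec:R} prove structural properties of the $N$-case and the $R$-case. Section~\ref{sec:effect} proves the conjecture, and Section~\ref{sec:loss} bounds the change in the threshold and in the payoff.

\section{Background and Preliminaries}\label{sec:prelim}

Customers arrive in a Poisson stream of rate $\lambda>0$ at a single first-come-first-served server. Service attempts are exponential with rate $\mu$, and each succeeds independently with probability $q\in(0,1)$. We choose the time unit so that $\mu=1$, and we write
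\[
\qb=1-q,\qquad b=1+\alpha,\qquad \rho=\lambda/q .
\]
A customer with sojourn time $W$ obtains the payoff
\begin{equation}\label{eq:payoff}
R_0e^{-\alpha W}-h\int_0^W e^{-\alpha t}\,dt-v=(h+\alpha R_0)\Big(K-\int_0^W e^{-\alpha t}\,dt\Big),
\qquad K:=\frac{R_0-v}{h+\alpha R_0}.
\end{equation}
Here $R_0>0$ is the reward, $h\ge0$ is the waiting cost rate, $\alpha\ge 0$, and $h+\alpha R_0>0$. The constant $v$ is the value of the outside option, which a customer takes when she balks or reneges. The model of \citet{TW25} has $h=0$, and that of \citet{FTW21} has $\alpha=v=0$. Throughout, we assume that
\begin{equation}\label{eq:standing}
\frac1{\alpha+q}<K<\frac1\alpha ,
\end{equation}
with $1/0=\infty$. For smaller $K$, even a customer who has the server to herself gains nothing by joining. For larger $K$, joining is profitable at every position and there is no finite equilibrium threshold.

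\begin{definition}[Threshold strategy; \citealp{H96}]
Let $x=m+p$, where $m$ is an integer and $0\le p<1$. A customer with threshold $x$ accepts positions $1,\dots,m$, accepts position $m+1$ with probability $p$, and rejects all later positions. In the $N$-case she applies this rule only on arrival. In the $R$-case she applies it again after each failed attempt.
\end{definition}

By \eqref{eq:standing}, no threshold below $1$ is an equilibrium, so we take $m\ge1$. We treat the two cases together. For $0\le a\le\lambda$ and $q\le r\le1$, let $\cM(a,r)$ be the following system. When $j$ customers are present, new customers join at rate $a_j$, and a customer other than a tagged one leaves at the end of her attempt with probability $r_j$, where
\[
a_j=\lambda\ \ (j<m),\quad a_m=a,\quad a_{m+1}=0;\qquad r_j=q\ \ (j\le m),\quad r_{m+1}=r .
\]
Any term with the factor $a_{m+1}$ is read as zero. When the others use threshold $m+p$, the $N$-case is $\cM(\lambda p,q)$ and the $R$-case is $\cM(\lambda p,1-\qb p)$. As in \citet[Section 4]{TW25}, the tagged customer stays until her service succeeds. This does not change her equilibrium payoff, because the equilibrium strategy tells her to renege only when she is indifferent.

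In state $(i,j)$, where $1\le i\le j\le m+1$, the tagged customer is in position $i$ and $j$ customers are present. We call $j$ the level. Let $W_{i,j}$ be her remaining sojourn time, and put
\[
w_{i,j}=\E\int_0^{W_{i,j}}e^{-\alpha t}\,dt,\qquad y_j=w_{j,j},\qquad \gamma_j=1-\alpha y_j=\E e^{-\alpha W_{j,j}}>0 .
\]
We call $w_{i,j}$ her cost. Her expected payoff is $z_{i,j}=(h+\alpha R_0)(K-w_{i,j})$. Conditioning on the first transition gives
\begin{equation}\label{eq:w}
b\,w_{i,j}=1+a_j(w_{i,j+1}-w_{i,j})+
\begin{cases}
\qb\,y_j, & i=1,\\
r_jw_{i-1,j-1}+(1-r_j)w_{i-1,j}, & i\ge2 .
\end{cases}
\end{equation}
In this notation, the conditions of \citet[Theorems 1 and 2]{TW25} for $m+p$ to be a Nash equilibrium threshold read, in either case,
\begin{equation}\label{eq:NE}
y_m\le K\le y_{m+1}\quad\text{if }p=0,\qquad\qquad y_{m+1}=K\quad\text{if }p>0 .
\end{equation}

When everybody uses the same threshold, the queue length is a birth-and-death process with birth rates $a_j$ and death rates $r_j$. Its stationary distribution is
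\begin{equation}\label{eq:pi}
\pi_j=\frac{\rho^j}{1+Z+\omega}\ \ (0\le j\le m),\quad \pi_{m+1}=\frac{\omega}{1+Z+\omega},
\quad\text{where } Z=\sum_{j=1}^m\rho^j,\ \ \omega=\frac{\rho^m a}{r}.
\end{equation}
In equilibrium, an arrival who finds at least $m$ customers has expected payoff zero. The stationary individual payoff is therefore
\begin{equation}\label{eq:V}
V=\sum_{j=1}^m\pi_{j-1}z_{j,j}=\frac{h+\alpha R_0}{\rho}\cdot\frac{Y}{1+Z+\omega},
\qquad Y:=\sum_{j=1}^m\rho^j(K-y_j).
\end{equation}

We shall analyze \eqref{eq:w} one service attempt at a time. For $u\in\mathbb{R}^{m+1}$, let $w[u]$ be the solution of \eqref{eq:w} with $u_j$ in place of $y_j$. If $\tau$ is the time at which the tagged customer next finishes an attempt and $J$ is the level just before $\tau$, then
\begin{equation}\label{eq:round}
w[u]_{i,j}=\E_{(i,j)}\Big[\int_0^\tau e^{-\alpha t}\,dt+\qb\,e^{-\alpha\tau}u_J\Big].
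\end{equation}
Hence $u\mapsto(w[u]_{j,j})_j$ is a monotone contraction with fixed point $y$, and $w=w[y]$.

For $1\le i\le j\le m$, consider the differences $D_{i,j}=w[u]_{i,j+1}-w[u]_{i,j}$ and $E_j=u_{j+1}-u_j$. Subtracting the equations for adjacent levels gives
\begin{equation}\label{eq:D}
(b+a_j)D_{i,j}-a_{j+1}D_{i,j+1}=U_{i,j}:=
\begin{cases}
\qb E_j, & i=1,\\
(1-r_{j+1})D_{i-1,j}+qD_{i-1,j-1}, & i\ge2 .
\end{cases}
\end{equation}
Solving upwards in $i$ and downwards in $j$ shows that each $D_{i,j}$ is a nonnegative linear combination of $E_1,\dots,E_m$. Unless another vector $u$ is specified, $D$ and $E$ refer to $u=y$.

For $\alpha>0$ we use the iteration
\[
y^0_j=1/\alpha,\qquad y^{n+1}_j=w[y^n]_{j,j},\qquad \gamma^n_j=1-\alpha y_j^n,
\]
and we write $D^n$ and $E^n$ for the differences belonging to $u=y^n$. The equation for state $(j+1,j+1)$ can be rearranged as
\begin{equation}\label{eq:E}
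E^{n+1}_j=\gamma^{n+1}_{j+1}+a_{j+1}D^n_{j+1,j+1}+(1-r_{j+1})D^n_{j,j},\qquad 1\le j\le m .
\end{equation}
The same identity without superscripts holds for every $\alpha\ge0$. We have $y^n\to y$, and $w$ is continuous in $\alpha\ge0$ because the chain is finite and absorbing. Weak inequalities proved for the iterates therefore pass to $D$ and $E$, also when $\alpha=0$.

The next two lemmas are essentially contained in \citet{FTW21} and \citet{TW25}. We prove them in the form that we need.

\begin{lemma}\label{lem:pos}
For $\alpha>0$, the entries of $D^n$ and $E^n$ are nonnegative and nondecreasing in $n$. For $\alpha\ge0$, the entries of $D$ and $E$ are positive, and $y_{m+1}=y_{m+1}(a,r)$ is continuous, strictly increasing in $a$ and strictly decreasing in $r$.
\end{lemma}

\begin{proof}
By \eqref{eq:round}, $y^1\le y^0$. So $y^n$ is nonincreasing in $n$, and $\gamma^n$ is nonnegative and nondecreasing in $n$. Since $E^0=0$, the first claim follows by induction from \eqref{eq:D} and \eqref{eq:E}. In the limit $D\ge0$. Then $E_j\ge\gamma_{j+1}>0$, and \eqref{eq:D} gives $D_{i,j}>0$ by induction on $i$.

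The solution of \eqref{eq:w} is a smooth function of $(a,r)$. Differentiating shows that $\partial w/\partial a$ is the expected discounted total of a running cost equal to $D_{i,m}$ in the states $(i,m)$ and zero elsewhere. Similarly, $-\partial w/\partial r$ corresponds to the running cost $D_{i-1,m}$ in the states $(i,m+1)$ with $i\ge2$. Both totals are positive from the state $(m+1,m+1)$, which leads to $(m,m)$ with probability $r>0$.
\end{proof}

\begin{lemma}\label{lem:NE}
Each case has exactly one equilibrium threshold. These thresholds have the form $x_e=m+p$ and $\wh x_e=m+\wh p$, with the same integer $m\ge1$ and $0\le p\le\wh p<1$.
\end{lemma}

\begin{proof}
Let $K_m$ be the value of $y_m$ under the integer threshold $m$, which is the same in both cases. By Lemma~\ref{lem:pos}, the functions $p\mapsto y_{m+1}(\lambda p,q)$ and $p\mapsto y_{m+1}(\lambda p,1-\qb p)$ are continuous and strictly increasing on $[0,1]$, and the second is at most the first. Both exceed $K_m$ at $p=0$ and equal $K_{m+1}$ at $p=1$. So, in either case, \eqref{eq:NE} has a solution with integer part $m$ if and only if $K_m\le K<K_{m+1}$. That solution is unique, and $p\le\wh p$. Finally, $K_1=1/(\alpha+q)$, and $K_m\ge\sum_{k=1}^m b^{-k}\to1/\alpha$ because a customer in position $m$ stays for at least $m$ attempts. By \eqref{eq:standing}, exactly one $m$ qualifies.
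\end{proof}

The structural properties of both cases rest on the following lemma.

\begin{lemma}\label{lem:shape}
Let $\alpha>0$. In every system $\cM(a,r)$ and for every $n\ge0$, we have $D^n_{1,j}\le\qb E^n_j$ for $1\le j\le m$, and
\[
F^n_j:=\gamma^{n+1}_{j+1}+a_{j+1}D^n_{j+1,j+1}+\frac{\qb}{\lambda}\,a_jD^n_{j,j}
\]
is nonincreasing in $j\in\{1,\dots,m\}$.
\end{lemma}

\begin{proof}
We prove by induction on $n$ that $a_jE^n_j$ is nonincreasing in $j$, and obtain the two claims along the way. For $n=0$ the statement is trivial. Assume it for $n$, and put $T_{i,j}=a_jD^n_{i,j}$, with $T_{i,m+1}=0$. Then \eqref{eq:D} reads
\begin{equation}\label{eq:T}
bD^n_{i,j}+T_{i,j}-T_{i,j+1}=U_{i,j}.
\end{equation}
Multiplying by $a_j$ and taking differences gives, for $i\le j<m$,
\[
(b+a_j)(T_{i,j}-T_{i,j+1})=a_{j+1}(T_{i,j+1}-T_{i,j+2})+a_jU_{i,j}-a_{j+1}U_{i,j+1}.
\]
Since $T_{i,m}\ge0=T_{i,m+1}$, downward induction shows that $T_{i,j}$ is nonincreasing in $j$ whenever $a_jU_{i,j}$ is. For $i=1$ the latter property is the induction hypothesis. For $i\ge2$ we have
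\begin{equation}\label{eq:aU}
a_jU_{i,j}\le\qb\,T_{i-1,j}+q\,T_{i-1,j-1},\qquad\text{with equality if }j<m,
\end{equation}
so it follows from the monotonicity of $T_{i-1,j}$ in $j$. Thus $T_{i,j}$ is nonincreasing in $j$ for every $i$.

Now \eqref{eq:T} gives $D^n_{i,j}\le U_{i,j}$, and the case $i=1$ is the first claim. Together with \eqref{eq:aU}, it also gives
\[
T_{j+1,j+1}\le\qb\,T_{j,j+1}+q\,T_{j,j}\le T_{j,j}.
\]
Since $E^{n+1}\ge0$, the sequence $\gamma^{n+1}_j$ is nonincreasing in $j$, and hence so is $F^n_j$. Finally, \eqref{eq:E} shows that $a_jE^{n+1}_j\le\lambda F^n_j$, with equality if $j<m$. This completes the induction.
\end{proof}

\section{The Case Where Reneging Is Not Allowed}\label{sec:N}

The difference $D_{i,j}$ is the harm done to the tagged customer by one more customer behind her. We show that in the $N$-case this harm does not increase as her own position moves back. The result is needed only for the upper bounds in Section~\ref{sec:loss}.

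\begin{lemma}\label{lem:N}
In $\cM(a,q)$, we have $D_{i,j}\ge D_{i+1,j}$ for $1\le i<j\le m$.
\end{lemma}

\begin{proof}
It suffices to prove the inequalities for $D^n$ when $\alpha>0$. They are trivial for $n=0$. Assume them for $n$. In this proof we abbreviate
\[
f_j=D^n_{j,j},\quad g_j=D^{n+1}_{1,j},\quad E=E^{n+1},\quad \gamma=\gamma^{n+1},\quad \sigma_j=a_j-a_{j+1}\ge0 .
\]
For a vector $u$, define
\[
(\cL u)_j=(b+a_j)u_j-a_{j+1}u_{j+1},\qquad(\cB u)_j=\qb u_j+qu_{j-1},\qquad \cA=\cL-\cB .
\]
If $\cL u\ge0$ on $\{k,\dots,m\}$, then $u\ge0$ there, by downward induction. Write $D_i$ for the vector $(D^{n+1}_{i,j})_j$. By \eqref{eq:D}, we have $\cL g=\qb E$ and, on $\{i+1,\dots,m\}$,
\[
\cL(D_i-D_{i+1})=
\begin{cases}
\cA g, & i=1,\\
\cB(D_{i-1}-D_i), & i\ge2 .
\end{cases}
\]
It is therefore enough to prove that $\cL\cA g\ge0$ on $\{2,\dots,m\}$.

The induction hypothesis and Lemmas~\ref{lem:pos} and~\ref{lem:shape} give
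\begin{equation}\label{eq:fg}
0\le f_j\le D^n_{1,j}\le g_j\le\qb E_j .
\end{equation}
The induction hypothesis also gives $(\cA f)_j\ge0$ for $2\le j\le m$, because
\[
(b+a_j)f_j=a_{j+1}D^n_{j,j+1}+\qb D^n_{j-1,j}+qf_{j-1}\ge a_{j+1}f_{j+1}+\qb f_j+qf_{j-1}.
\]
In Appendix~\ref{app} we verify that, for $2\le j\le m$,
\begin{align}
(\cA E)_j&=(\sigma_j+\alpha\qb)(E_j-f_j)+\alpha a_{j+1}(E_{j+1}-f_{j+1})+a_{j+1}(\cA f)_{j+1}+\qb(\cA f)_j,\label{eq:idA}\\
(\cL\cA g)_j&=\qb(\cA E)_j+q(\sigma_{j-1}g_{j-1}-\sigma_jg_j).\label{eq:idB}
\end{align}
Hence $(\cA E)_j\ge\sigma_j(E_j-f_j)$, and \eqref{eq:fg} yields
\[
(\cL\cA g)_j\ge\sigma_j(\qb E_j-\qb f_j-qg_j)\ge\sigma_j(\qb E_j-g_j)\ge0 .\qedhere
\]
\end{proof}

\section{The Case Where Reneging Is Allowed}\label{sec:R}

In the $R$-case the same probability governs joining and rejoining. This makes the cost concave in the joining position.

\begin{lemma}\label{lem:concave}
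In $\cM(\lambda p,1-\qb p)$, we have $E_1\ge E_2\ge\dots\ge E_m>0$.
\end{lemma}

\begin{proof}
Here $1-r_{j+1}=\qb a_j/\lambda$ for every $j\le m$, including $j=m$. Thus \eqref{eq:E} says that $E^{n+1}_j=F^n_j$, which is nonincreasing in $j$ by Lemma~\ref{lem:shape}. We pass to the limit, and use Lemma~\ref{lem:pos} for positivity.
\end{proof}

The corresponding statement in the $N$-case is false. For $m=2$, $p=0$, $\lambda=1$, $q=1/2$ and $\alpha=0$, equations \eqref{eq:D} and \eqref{eq:E} give $E_1=8/7<E_2=60/49$.

We next compare two systems up to the end of one attempt of the tagged customer, when both use the same concave continuation cost.

\begin{lemma}\label{lem:kernel}
Let $u\in\mathbb{R}^{m+1}$ have increments $E_1\ge\dots\ge E_m>0$. Let $w[u]$ refer to $\cM(a,q)$ and $\wh w[u]$ to $\cM(\wh a,\wh r)$, where $\wh a>a$ and $\wh a/\wh r\ge a/q$. Then
\[
\wh w[u]_{i,j}>w[u]_{i,j},\qquad 1\le i\le j\le m .
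\]
\end{lemma}

\begin{proof}
Let $\xi=\xi(s)$ be the formal power series with zero constant term that satisfies
\begin{equation}\label{eq:xi}
(b+\lambda)\xi=qs+\qb s\,\xi+\lambda\xi^2 .
\end{equation}
This equation determines the coefficients of $\xi$ recursively and shows that they are nonnegative. Put
\[
\Gamma=b-\qb s-\lambda\xi,\qquad \Lambda=b-\qb s+a(1-\xi),\qquad \wh\Lambda=b-(1-\wh r)s+\wh a(1-\xi).
\]
Each of these series has a positive constant term and nonpositive further coefficients, so its reciprocal has nonnegative coefficients. All coefficients of $1/\Lambda$ are positive, since $\qb>0$. By \eqref{eq:xi},
\begin{equation}\label{eq:factor}
\Gamma\,(1-\xi)=b-s .
\end{equation}

Let $D_j(s)=\sum_{i=1}^jD_{i,j}s^{i-1}$ be formed from $w[u]$, with $D_0(s)=0$, and define $\wh D_j(s)$ likewise. In any system $\cM(a,r)$, equation \eqref{eq:D} says that, for $1\le j\le m$,
\[
\big(b+a_j-(1-r_{j+1})s\big)D_j(s)-a_{j+1}D_{j+1}(s)-qsD_{j-1}(s)\equiv\qb E_j\pmod{s^j}.
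\]
Multiplication by $\xi^{m-j}$, which is divisible by $s^{m-j}$, turns this into a congruence modulo $s^m$. We sum over $j$. For $j<m$, the total coefficient of $D_j(s)$ modulo $s^m$ is
\[
\xi^{m-j-1}\big((b+\lambda-\qb s)\xi-\lambda\xi^2-qs\big)=0 .
\]
(For $j=1$ we have inserted the term $-\lambda\xi^m$, which vanishes modulo $s^m$.) The coefficient of $D_m(s)$ is $b+a-(1-r)s-a\xi$, where the last term may be inserted for the same reason if $m=1$. For our two systems we obtain
\begin{equation}\label{eq:Dm}
\Lambda D_m(s)\equiv\wh\Lambda\wh D_m(s)\equiv\qb H\pmod{s^m},\qquad H:=\sum_{j=1}^m E_j\,\xi^{m-j}.
\end{equation}

Now let $\Phi_{i,j}=\wh w[u]_{i,j}-w[u]_{i,j}$ and $\Phi_j(s)=\sum_{i=1}^j\Phi_{i,j}s^{i-1}$, with $\Phi_0(s)=0$. Subtracting the equations of the two systems gives
\begin{align}
(b+\lambda-\qb s)\Phi_j(s)-\lambda\Phi_{j+1}(s)-qs\Phi_{j-1}(s)&\equiv0\pmod{s^j},\qquad j<m,\label{eq:Philow}\\
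(b-\qb s)\Phi_m(s)-qs\Phi_{m-1}(s)&\equiv\wh a\wh D_m(s)-aD_m(s)\pmod{s^m}.\notag
\end{align}
The same weighted sum yields $\Gamma\Phi_m(s)\equiv\wh a\wh D_m(s)-aD_m(s)\pmod{s^m}$. Since
\[
\wh a\Lambda-a\wh\Lambda=(\wh a-a)(b-s)+(\wh aq-a\wh r)s,
\]
it follows from \eqref{eq:factor} and \eqref{eq:Dm} that
\begin{equation}\label{eq:key}
\Phi_m(s)\equiv\frac{\qb}{\Lambda\wh\Lambda}\left[(\wh a-a)(1-\xi)H+(\wh aq-a\wh r)\,\frac{sH}{\Gamma}\right]\pmod{s^m}.
\end{equation}
The second term in the bracket has nonnegative coefficients. For the first term, summation by parts gives
\[
(1-\xi)H\equiv E_m+\sum_{j=1}^{m-1}(E_j-E_{j+1})\,\xi^{m-j}\pmod{s^m}.
\]
By the assumption on $u$, the right side has nonnegative coefficients and a positive constant term. All coefficients of $1/(\Lambda\wh\Lambda)$ are positive, so \eqref{eq:key} gives $\Phi_{i,m}>0$ for $1\le i\le m$.

For $j<m$, equation \eqref{eq:Philow} reads $(b+\lambda)\Phi_{i,j}=\lambda\Phi_{i,j+1}+\qb\Phi_{i-1,j}+q\Phi_{i-1,j-1}$, where the last two terms are absent if $i=1$. Induction upwards in $i$ and downwards in $j$ completes the proof.
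\end{proof}

From now on, a hat marks a quantity of the $R$-case with threshold $m+\wh p$. We write
\begin{equation}\label{eq:pstar}
\wh a=\lambda\wh p,\qquad \wh r=1-\qb\,\wh p,\qquad p^*=\frac{q\,\wh p}{\wh r}.
\end{equation}
By \eqref{eq:pi}, $\wh\omega=\rho^{m+1}p^*$. Thus $m+p^*$ is the threshold at which the $N$-case has the same stationary queue length distribution. If $0<\wh p<1$, then $0<p^*<\wh p$.

\begin{corollary}\label{cor:compare}
Let $0<\wh p<1$, and let $w$ belong to the $N$-case with threshold $m+p$, where $0\le p\le p^*$. If $p=0$ or $\wh y_{m+1}\ge y_{m+1}$, then $\wh w_{i,j}>w_{i,j}$ for $1\le i\le j\le m$.
\end{corollary}

\begin{proof}
Let $\varepsilon=\max_{j\le m}(y_j-\wh y_j)^+$. By Lemma~\ref{lem:concave}, we may apply Lemma~\ref{lem:kernel} with $u=\wh y$. Together with \eqref{eq:round}, this gives
\[
\wh w_{i,j}=\wh w[\wh y]_{i,j}>w[\wh y]_{i,j}\ge w[y]_{i,j}-\qb\varepsilon=w_{i,j}-\qb\varepsilon,\qquad 1\le i\le j\le m .
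\]
In the second inequality we used that either $\wh y_{m+1}\ge y_{m+1}$, or $p=0$ and level $m+1$ cannot be reached. If $\varepsilon>0$, taking $i=j$ at an index that attains the maximum gives $\varepsilon<\qb\varepsilon$, which is impossible. Hence $\varepsilon=0$.
\end{proof}

\section{The Effect of Allowing Reneging}\label{sec:effect}

To apply Corollary~\ref{cor:compare} to the two equilibria, we must show that $x_e\le m+p^*$. We do this with a conservation law, which for $\alpha=0$ and $r=q$ reduces to Little's law. Define
\[
\ell_j=\sum_{k=1}^jb^{-k},\qquad c_j=\ell_j-(1-\qb b^{-j})\,y_j,\qquad 1\le j\le m+1 .
\]

\begin{lemma}\label{lem:conserve}
In every system $\cM(a,r)$,
\begin{equation}\label{eq:conserve}
\sum_{j=1}^m\rho^jc_j+\omega\,c_{m+1}=0,\qquad c_{m+1}=r\sum_{i=1}^m b^{\,i-m-1}D_{i,m}>0 .
\end{equation}
\end{lemma}

\begin{proof}
With the conventions $w_{0,j}=\qb y_j$ and $D_{0,j-1}=0$, equation \eqref{eq:w} becomes
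\begin{equation}\label{eq:wD}
b\,w_{i,j}-w_{i-1,j}=1+a_jD_{i,j}-r_jD_{i-1,j-1}.
\end{equation}
Put $S_j=\sum_{i=1}^jb^{\,i-j-1}D_{i,j}$ and $S_0=0$. Multiply \eqref{eq:wD} by $b^{\,i-j-1}$ and sum over $1\le i\le j$. The left side telescopes to $(1-\qb b^{-j})y_j$, so
\[
c_j=r_jS_{j-1}-a_jS_j .
\]
The case $j=m+1$ is the second claim. The first follows by summing against $\pi_j$, because $\pi_ja_j=\pi_{j+1}r_{j+1}$.
\end{proof}

The paradox of \citet{FTW21} and \citet{TW25} can now be stated as a general rule for the model of Section~\ref{sec:prelim}.

\begin{paradox}
Whenever the option to renege is used in equilibrium, it strictly lowers the stationary individual payoff.
\end{paradox}

In the following three theorems, quantities without a hat belong to the $N$-case equilibrium $x_e=m+p$, and quantities with a hat belong to the $R$-case equilibrium $\wh x_e=m+\wh p$.

\begin{theorem}\label{thm:main}
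Let $\lambda>0$, $0<q<1$ and $\alpha\ge0$, and let the payoff \eqref{eq:payoff} satisfy \eqref{eq:standing}. If $\wh x_e$ is an integer, then $x_e=\wh x_e$ and $V=\wh V>0$. Otherwise:
\begin{enumerate}
\item[(i)] $p<p^*$. Consequently $\wh\pi_j<\pi_j$ for $0\le j\le m$, and the stationary queue length is stochastically larger in the $R$-case.
\item[(ii)] $\wh z_{i,j}<z_{i,j}$ for all $1\le i\le j\le m$.
\item[(iii)] $0<\wh V<V$.
\end{enumerate}
In particular, $V>\wh V$ whenever $m<x_e<\wh x_e<m+1$, as conjectured by \citet[Section 5]{TW25}.
\end{theorem}

\begin{proof}
In either equilibrium, $y_1<\dots<y_m\le K$ by Lemma~\ref{lem:pos} and \eqref{eq:NE}. Also $y_1<K$: this is clear if the threshold exceeds $1$, and it follows from \eqref{eq:standing} if the threshold equals $1$. So $V$ and $\wh V$ are positive. If $\wh p=0$, then $p=0$ by Lemma~\ref{lem:NE}, nobody reneges, and the two systems coincide. Assume now that $\wh p>0$, so that $\wh y_{m+1}=K$.

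(i) Let $y^*$ be the cost vector of the $N$-case with threshold $m+p^*$. This system has $\omega^*=\wh\omega$. Subtracting the two conservation laws \eqref{eq:conserve} gives
\[
\sum_{j=1}^m\rho^j(1-\qb b^{-j})(\wh y_j-y^*_j)+\wh\omega\,(1-\qb b^{-m-1})(\wh y_{m+1}-y^*_{m+1})=0 .
\]
If $\wh y_{m+1}\ge y^*_{m+1}$, then Corollary~\ref{cor:compare} makes the left side positive, a contradiction. Hence $y^*_{m+1}>K$. In the $N$-case equilibrium, either $p=0$ or $y_{m+1}=K<y^*_{m+1}$. In both situations $p<p^*$, in the second by Lemma~\ref{lem:pos}. Thus $\omega=\rho^{m+1}p<\wh\omega$, and the statements about the stationary distribution follow from \eqref{eq:pi}.

(ii) By \eqref{eq:NE}, either $p=0$ or $y_{m+1}=K=\wh y_{m+1}$. In view of (i), Corollary~\ref{cor:compare} applies to the two equilibria and gives $\wh w_{i,j}>w_{i,j}$.

(iii) By (i) and (ii), $0<\wh\pi_{j-1}\wh z_{j,j}<\pi_{j-1}z_{j,j}$ for $1\le j\le m$. Sum over $j$.
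\end{proof}

\section{The Size of the Loss}\label{sec:loss}

We first determine how far reneging can move the threshold.

\begin{theorem}\label{thm:threshold}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $\wh x_e$ is not an integer, and put $\eta=\qb(\alpha+q)/\lambda$. Then $0<p^*-p\le\eta(1-p^*)$. Equivalently,
\begin{equation}\label{eq:bounds}
\frac{p}{q+\qb p}<\wh p\le\frac{p+\eta}{q+\qb p+\eta}.
\end{equation}
The upper bound is an equality if $m=1$ and $y_2=K$, and in particular whenever $1<x_e<2$.
\end{theorem}

\begin{proof}
The two forms are equivalent because $\wh p=p^*/(q+\qb p^*)$. The lower bound is Theorem~\ref{thm:main}(i). Put $a=\lambda p$ and $\theta=1-q/\wh r=\qb(1-p^*)>0$. The upper bound says that
\begin{equation}\label{eq:upper}
\frac{q\,\wh a}{\wh r}-a\le\theta(\alpha+q),\qquad\text{that is,}\qquad \frac{\alpha+q+\wh a}{\wh r}\le\frac{\alpha+q+a}{q}.
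\end{equation}
Suppose that \eqref{eq:upper} fails. Let $\psi_i=\wh w_{i,m+1}-w_{i,m+1}$ for $1\le i\le m+1$. For $1\le i\le m$, let
\[
d_i=D_{i,m},\qquad \phi_i=\wh w_{i,m}-w_{i,m},\qquad \chi_i=\phi_i-\theta d_i,
\]
and for these three sequences identify the index $0$ with $m$. Then $\wh D_{i,m}=(q/\wh r)d_i+\psi_i-\chi_i$. Subtracting the equations \eqref{eq:wD} of the two systems at level $m+1$ gives
\begin{equation}\label{eq:psi}
b\,\psi_{i+1}=(1-\wh r)\psi_i+\wh r\chi_i,\qquad 1\le i\le m .
\end{equation}
At level $m$, equation \eqref{eq:w} gives $b\phi_i\ge\wh a\wh D_{i,m}-ad_i+\qb\phi_{i-1}$. Here we have dropped the term $q(\wh w_{i-1,m-1}-w_{i-1,m-1})$, which occurs for $i\ge2$ and is positive by Theorem~\ref{thm:main}(ii). We substitute for $\phi$ and $\wh D$, and use $b=(\alpha+q)+\qb$ and the failure of \eqref{eq:upper}, to obtain
\begin{equation}\label{eq:chi}
(b+\wh a)\chi_i>\wh a\psi_i+\qb\chi_{i-1}+\qb\theta(d_{i-1}-d_i),\qquad 1\le i\le m .
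\end{equation}
By Lemma~\ref{lem:N}, the last term is nonnegative for $i\ge2$. Moreover $\psi_{m+1}=K-y_{m+1}\le0$ and $b\psi_1=\qb\psi_{m+1}$, so
\[
\psi_{m+1}\le\psi_1\le0 .
\]

We claim that $\psi_i\le0$ for all $i$. Otherwise, take the least $k\ge1$ with $\psi_{k+1}>0$. Then $\chi_k>0$ by \eqref{eq:psi}. For $2\le i\le m$, positivity of $\chi_{i-1}$ and $\psi_i$ implies positivity of $\chi_i$ and $\psi_{i+1}$, by \eqref{eq:chi} and \eqref{eq:psi}. We reach $\psi_{m+1}>0$, a contradiction.

Let $P=\sum_{i=1}^m\psi_i\le0$ and $X=\sum_{i=1}^m\chi_i$. Summing \eqref{eq:psi} gives
\[
\wh rX=(\alpha+\wh r)P+b(\psi_{m+1}-\psi_1)\le\wh rP,
\]
so $X\le P\le0$. When we sum \eqref{eq:chi}, the differences $d_{i-1}-d_i$ cancel, and we get $(\alpha+q+\wh a)X>\wh aP\ge\wh aX$. Hence $X>0$. This contradiction proves \eqref{eq:upper}.

For $m=1$, in any system $\cM(a,r)$, we have $D_{1,1}=\qb E_1/(b+a)$ and $E_1=\gamma_2+(1-r)D_{1,1}$. Therefore
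\begin{equation}\label{eq:m1}
E_1=\frac{\gamma_2}{1-\qb(1-r)/(b+a)},\qquad
b\,c_2=rD_{1,1}=\frac{\qb\gamma_2}{\qb+(\alpha+q+a)/r}.
\end{equation}
Both $c_2$ and $\gamma_2$ are determined by $y_2$. So if $y_2=\wh y_2=K$, then \eqref{eq:upper} is an equality.
\end{proof}

In the two examples of \citet[Table 5.2]{TW25}, the reported values of $x_e$ are $2.37$ and $2.17$. From these, \eqref{eq:bounds} places $\wh x_e$ approximately in $(2.75,\,2.86]$ and $(2.51,\,2.74]$. The reported values of $\wh x_e$ are $2.84$ and $2.70$.

One more inequality converts the bound on the threshold into a bound on the payoff.

\begin{lemma}\label{lem:c}
In every system $\cM(a,r)$,
\[
(bZ+\omega)\,c_{m+1}\le\frac{\qb}{b}\sum_{j=1}^m\rho^j(y_{m+1}-y_j).
\]
\end{lemma}

\begin{proof}
Since $b\ell_{k+1}=1+\ell_k$ and $E_k\ge\gamma_{k+1}$, we have
\[
b\,c_{k+1}-c_k=\gamma_{k+1}-(1-\qb b^{-k})E_k\le\qb b^{-k}E_k,\qquad 1\le k\le m .
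\]
Multiplying by $b^k$ and summing over $j\le k\le m$ gives $b^{m+1}c_{m+1}-b^jc_j\le\qb(y_{m+1}-y_j)$. As $c_{m+1}>0$ and $b\ge1$, it follows that
\[
b\,c_{m+1}-c_j\le b^{m+1-j}c_{m+1}-c_j\le\frac{\qb}{b}(y_{m+1}-y_j),\qquad 1\le j\le m .
\]
Multiply by $\rho^j$, sum over $j$, and use \eqref{eq:conserve}.
\end{proof}

Put $\kappa=\rho\eta=\qb(\alpha+q)/q$. With $\mu=1$, the constant in \eqref{eq:Theta} is
\[
\Theta=(1+\kappa)\,\frac{b}{b-\qb^{\,2}} .
\]

\begin{theorem}\label{thm:loss}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:loss}
1\le\frac{V}{\wh V}<1+\frac{\Theta-1}{1+\rho^{-1}+\dots+\rho^{-(m-1)}}\le\Theta .
\end{equation}
For fixed $q$ and $\alpha$, the ratio $V/\wh V$ takes every value in $[1,\Theta)$ as $\lambda$ and $K$ vary. In particular, for $\alpha=0$ we have $qV<\wh V\le V$, and the factor $q$ cannot be increased.
\end{theorem}

\begin{proof}
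If $\wh p=0$, the ratio is $1$ and \eqref{eq:loss} is clear. Assume that $\wh p>0$, and put $\delta=(\wh\omega-\omega)/Z$. By Theorem~\ref{thm:threshold},
\begin{equation}\label{eq:delta}
0<\delta=\frac{\rho^{m+1}(p^*-p)}{Z}<\kappa\,\frac{\rho^m}{Z}\le\kappa .
\end{equation}
Either $\omega=0$, or $y_{m+1}=\wh y_{m+1}$ and hence $c_{m+1}=\wh c_{m+1}$. In both situations, subtracting the conservation laws of the two equilibria gives
\[
\sum_{j=1}^m\rho^j(1-\qb b^{-j})(\wh y_j-y_j)=\delta Z\,\wh c_{m+1}.
\]
Each $\wh y_j-y_j$ is positive by Theorem~\ref{thm:main}, and $1-\qb b^{-j}\ge(\alpha+q)/b$. So the left side is at least $(\alpha+q)(Y-\wh Y)/b$. Since $\wh y_{m+1}=K$ and $\wh\omega\ge\delta Z$, Lemma~\ref{lem:c} gives $Z\wh c_{m+1}\le\qb\wh Y/\big(b(b+\delta)\big)$. Therefore
\[
\frac{Y}{\wh Y}\le1+\frac{\qb\,\delta}{(\alpha+q)(b+\delta)}.
\]
Also $(1+Z+\wh\omega)/(1+Z+\omega)\le1+\delta$. By \eqref{eq:V},
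\[
\frac{V}{\wh V}\le G(\delta):=(1+\delta)\left(1+\frac{\qb\,\delta}{(\alpha+q)(b+\delta)}\right).
\]
From $q(b+\kappa)=b-\qb^{\,2}$ we get $G(\kappa)=\Theta$. The function
\[
\frac{G(\delta)-1}{\delta}=1+\frac{\qb(1+\delta)}{(\alpha+q)(b+\delta)}
\]
is nondecreasing, because $b\ge1$. Hence \eqref{eq:delta} gives $G(\delta)-1\le(\Theta-1)\delta/\kappa<(\Theta-1)\rho^m/Z$, which proves \eqref{eq:loss}.

For sharpness, take $m=1$ and $K=y_2(0,q)$. This value satisfies \eqref{eq:standing} and does not depend on $\lambda$. Then $x_e=1$, while $\wh p>0$ because $y_2(0,1)<K$. The equality case of Theorem~\ref{thm:threshold} gives $\wh p=\kappa/(\lambda+\kappa)$. Here $Y=\rho E_1$, $\wh Y=\rho\wh E_1$ and $\gamma_2=\wh\gamma_2$, so \eqref{eq:V} and \eqref{eq:m1} give
\[
\frac{V}{\wh V}=\frac{1-\qb^{\,2}\wh p/(b+\wh a)}{1-\qb^{\,2}/b}\left(1+\frac{\rho}{1+\rho}\cdot\frac{\wh a}{\wh r}\right).
\]
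This is continuous in $\lambda$. As $\lambda\to0$, we have $\wh p\to1$ and $\wh a\to0$, so the ratio tends to $1$. As $\lambda\to\infty$, we have $\wh p\to0$, $\wh r\to1$ and $\wh a\to\kappa$, so it tends to $\Theta$. Every value in $(1,\Theta)$ is therefore attained. The value $1$ is attained at $K=y_2(0,1)$, where $\wh x_e=1$.
\end{proof}

\appendix
\section{Two Identities Used in the $N$-case}\label{app}

We use the notation of the proof of Lemma~\ref{lem:N}, and let $2\le j\le m$. By definition,
\[
(\cA u)_j=(\alpha+q+a_j)u_j-a_{j+1}u_{j+1}-qu_{j-1},
\]
and \eqref{eq:E} reads $E_j=\gamma_{j+1}+a_{j+1}f_{j+1}+\qb f_j$. We apply $\cA$ to the three terms. Since $\gamma_k-\gamma_{k+1}=\alpha E_k$, the first term contributes
\begin{align*}
(\alpha+q+a_j)\gamma_{j+1}-a_{j+1}\gamma_{j+2}-q\gamma_j
&=\sigma_j\gamma_{j+1}+\alpha\big(\gamma_{j+1}+a_{j+1}E_{j+1}-qE_j\big)\\
&=\sigma_j\gamma_{j+1}+\alpha\qb(E_j-f_j)+\alpha a_{j+1}(E_{j+1}-f_{j+1}).
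\end{align*}
The second term contributes
\[
(\alpha+q+a_j)a_{j+1}f_{j+1}-a_{j+1}a_{j+2}f_{j+2}-qa_jf_j=a_{j+1}(\cA f)_{j+1}+\sigma_j(a_{j+1}f_{j+1}-qf_j),
\]
and the third contributes $\qb(\cA f)_j$. The terms with the factor $\sigma_j$ add up to $\sigma_j(E_j-f_j)$, which proves \eqref{eq:idA}.

Next, $\cL\cA=\cA\cL+\cB\cL-\cL\cB$, and
\begin{align*}
(\cB\cL g)_j&=\qb(\cL g)_j+q\big((b+a_{j-1})g_{j-1}-a_jg_j\big),\\
(\cL\cB g)_j&=\qb(\cL g)_j+q\big((b+a_j)g_{j-1}-a_{j+1}g_j\big).
\end{align*}
Subtracting, and using $\cL g=\qb E$, gives \eqref{eq:idB}.

\end{document}
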